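\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Almost Optimal Block Approximation of Random Matrices with Permutation-Invariant Columns, I.I.D. Columns or Independent Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

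\begin{document}
\maketitle

\begin{abstract}
\noindent Discarding a block is a very cheap way to lower the rank of a matrix. In general it is far less accurate than truncating the singular value decomposition. We study two questions about random matrices:
\begin{itemize}
\item[] How many rows and columns must be kept to bring the error down to $(1+\eps)\sigma_k$?
\item[] Which parts of the matrix produce the singular values that stand above the rest?
\end{itemize}
We prove that $O_\eps(k)$ rows and columns suffice, with probability $0.99$, in two models. In the first, the entries have arbitrary magnitudes and independent fair signs, and the discarded block is replaced by zero. In the second, the columns are independent and permutation-invariant, the number of rows is at least a large ($\eps$-dependent) multiple of $k$, and each discarded column is replaced by its average. This model includes tall sparse non-negative matrices. For i.i.d.\ columns with an arbitrary law we prove a related statement. If on average $k$ singular values exceed $\lambda$, then projecting out a non-random subspace of dimension $O_\eps(k)$ and deleting on average $O_\eps(k)$ columns leaves norm at most $(1+\eps)\lambda$. No moments are assumed. The implied constants depend only on $\eps$, but they are very large.
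\end{abstract}

\section{Introduction}

Let $R$ be a real $m\times n$ matrix with singular values $\sigma_1(R)\ge\sigma_2(R)\ge\cdots$, continued by zeros. We write $\|R\|=\sigma_1(R)$, and $N_\lambda(R)$ for the number of singular values greater than $\lambda$. Choose a set $I$ of rows and a set $J$ of columns, and list them first:
\begin{equation}\label{block}
R=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad R_0=\begin{pmatrix}A&B\\ C&0\end{pmatrix},\qquad D=R[I^c,J^c].
\end{equation}
The rank of $R_0$ is at most $|I|+|J|$. Therefore
\begin{equation}\label{trivial}
\sigma_{|I|+|J|+1}(R)\le\|R-R_0\|=\|D\|.
\end{equation}
Kushkuley \cite{Ku} proposed to approximate a tall sparse matrix in this way and bounded the effect on the singular values in terms of $D$. As a model for the data he took non-negative matrices with independent permutation-invariant columns, and compared their singular values with their column norms. His paper leaves open how to choose the block, and how far the best $\|D\|$ is from the error of the optimal low rank approximation.

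We show that for large classes of random matrices (\ref{trivial}) can be reversed, at the cost of a factor $1+\eps$ in the norm and a constant factor in the index. Below, $P_V$ is the orthogonal projector onto $V$, and $R[J^c]$ is $R$ without the columns in $J$.

\begin{theorem}\label{T1}
For every $\eps\in(0,1)$ there are $K,\delta>0$ with the following property. Let $R$ be an $m\times n$ random matrix with independent columns $x_1,\dots,x_n$, let $\lambda>0$ and $k=\E N_\lambda(R)$. Assume one of the conditions
\begin{itemize}
\item[(a)] the columns are identically distributed;
\item[(b)] the law of each column is invariant under permutations of coordinates, and $m\ge K(k+1)$;
\item[(c)] $\Prob(|\ip{v}{x_j}|>\delta\lambda)\le\delta$ for every $j$ and every unit vector $v$.
\end{itemize}
Then there are a non-random subspace $V$ and a set $J$, depending on $R$, such that
\[
\E|J|\le Kk\qquad\text{and}\qquad\|(\mathrm{Id}-P_V)R[J^c]\|\le(1+\eps)\lambda .
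\]
In cases (a) and (c), $\dim V\le Kk$. In case (b), $V$ is the line of constant vectors.
\end{theorem}

We say that $R$ has \emph{independent signs} if $R_{ij}=\pm m_{ij}$, where the signs are fair, independent of each other and independent of the array $(m_{ij})$. This covers all matrices with independent symmetrically distributed entries.

\begin{theorem}\label{T2}
Let $R$ have independent signs, and let $\lambda>0$, $\eps\in(0,1)$. There are sets $I,J$, depending on $R$, such that
\[
\E(|I|+|J|)\le e^{C/\eps^4}\,\E N_\lambda(R)\qquad\text{and}\qquad\|R[I^c,J^c]\|\le(1+\eps)\lambda,
\]
where $C$ is an absolute constant.
\end{theorem}

Both results are two-sided, because $N_{(1+\eps)\lambda}(R)$ is at most $\dim V+|J|$ in the first and at most $|I|+|J|$ in the second. For a single singular value they read as follows.

\begin{corollary}\label{C1}
For every $\eps\in(0,1)$ there is $K$ such that, for each integer $k\ge1$ and each $\pi\in(0,1)$, the following holds with probability at least $1-\pi$.
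\begin{itemize}
\item[(i)] If $R$ has independent permutation-invariant columns and $m\ge Kk/\pi$, one can keep at most $Kk/\pi^2$ columns and replace the entries of every other column by their average, with error at most $(1+\eps)\sigma_k(R)$ in operator norm.
\item[(ii)] If $R$ has independent signs, there is a partition (\ref{block}) with $|I|+|J|\le Kk/\pi^2$ and $\|D\|\le(1+\eps)\sigma_k(R)$.
\end{itemize}
\end{corollary}

The factor $1+\eps$ gives information that a large constant factor would not. It shows that a top singular value separated from $\sigma_k$ by any fixed ratio has localized singular vectors, in the sign model and, after centering, in the permutation-invariant one (Proposition \ref{P3}). It also identifies the limit of the norm after few deletions. Suppose that the singular values of a sequence of $n\times n$ matrices with independent signs have a limiting distribution whose support ends at $\lambda$. Then deleting $o(n)$ rows and columns on average leaves norm at most $\lambda+o(1)$, whatever the magnitudes are.

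\begin{example}\rm
The $n\times n$ matrix of ones has $\sigma_2=0$, but $D=0$ requires $|I|+|J|\ge n$. So the signs in Theorem \ref{T2} and the subspace in Theorem \ref{T1} are needed. If $m=2$ and the columns are random coordinate vectors, then $N_1(R)\le2$, but all except $O(1)$ centered columns must be deleted. So (b) needs a lower bound on $m$.
\end{example}

\begin{example}\rm
Let $R$ have independent zero-one entries, each equal to one with probability at most $p$, and expected column sums at most $\Delta$. Then $\|\E x_jx_j^T\|\le p(1+\Delta)$, so (c) holds when $p(1+\Delta)\le\delta^3\lambda^2$.
\end{example}

For a general matrix, even the best projection onto the span of $r$ columns can miss the optimal operator norm error by a factor of order $\sqrt{n/r}$ \cite{BDM}. The closest earlier results on random matrices concern norm regularization. Deleting vertices of high degree reduces the centered adjacency matrix of a sparse random graph to its natural order of magnitude \cite{FO,LLV}. Zeroing a small submatrix does the same for i.i.d.\ centered entries of finite variance \cite{RV,JSS}. These bounds contain unspecified constant factors and compare the norm with a scale fixed by the model, not with $\sigma_k$. For general independent entries, the expected norm is known up to constants in the Gaussian case \cite{LHY}, and for centered entries with regular moments by recent work of Fang and Meller (see \cite{Me}). Sharp spectral edges, and localization of outlying eigenvectors, have been proved for particular models or under moment and tail conditions \cite{BS,CT,ADK,BK}.

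Our proofs do not evaluate $\sigma_k$. A convex problem with a barrier, in the spirit of \cite{BSS}, pushes the spectrum below the desired level. Its Lagrange multiplier is a matrix $Y=U^2$. On average its rank is $O_\eps(\E N_\lambda)$, and its trace controls the number of rows and columns to delete. If the trace were much larger than the rank, $U$ would be close to a function of bounded degree of the independent variables. We rule this out by a resolvent comparison for columns (section 2) and by a parity argument for signs (section 3). Section 4 contains the corollaries and an algorithm that finds the block. We do not know whether $K$ can be polynomial in $1/\eps$, or whether Theorem \ref{T1} holds for all independent columns. With a constant in place of $1+\eps$ it does (Remark \ref{Rconst}).

\subsection{Preliminaries}

We write $|x|$ for the Euclidean norm, $\ip BE=\tr B^TE$, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $X$, $\nu_a(X)$ is the number of eigenvalues greater than $a$. Scalars are identified with multiples of the identity. Note that deleting columns, or multiplying by a projector, does not increase $N_\lambda$.

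Let $U$ be a bounded matrix function of independent variables $\omega_1,\dots,\omega_n$. Let $\E_j$ be the expectation over $\omega_j$ and $\Delta_j=1-\E_j$. The Hoeffding decomposition is $U=\sum_SU_S$, where $U_S=\prod_{j\in S}\Delta_j\prod_{j\notin S}\E_j\,U$. Its terms are orthogonal, and those with $j\in S$ remain orthogonal conditionally on $\omega_j$. If $U^{(j)}$ does not depend on $\omega_j$, we have the Efron--Stein inequality
\begin{equation}\label{ES}
\sum_S|S|\,\E\|U_S\|_F^2=\sum_j\E\|\Delta_jU\|_F^2\le\sum_j\E\|U-U^{(j)}\|_F^2 .
\end{equation}

\paragraph{The barrier.} Given $b\ge0$ and $s>0$, put $z=b+s$ and, for $x<z$,
\[
q(x)=\frac{(x-b)_+}{z-x},\qquad f=q^2,\qquad y=q^4,\qquad\psi(x)=\int_b^xy .
\]
The function $\psi$ is convex and tends to infinity at $z$. For a symmetric matrix $H\prec z$ put
\[
U=f(H),\qquad Y=y(H)=U^2 .
\]
Both matrices have rank $\nu_b(H)$, and $b\tr Y\le\tr HY\le z\tr Y$. They are $C^1$ functions of $H$. In an eigenbasis of $H$ their derivatives multiply the entry $(\alpha,\beta)$ by the divided differences $f[\alpha,\beta]$ and $y[\alpha,\beta]$ at the corresponding eigenvalues \cite[Theorem V.3.3]{Bh}. Let $\cJ$ be the derivative of $H\mapsto Y$. It is a positive semi-definite operator on symmetric matrices.

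\begin{lemma}\label{Lbar}
Let $B_1,\dots,B_L$ be symmetric matrices and $\cS=\sum_l\ip{B_l}{\cdot}B_l$. Put $H_l=(1+\cS\cJ)^{-1}B_l$, and let $U_l$ be the derivative of $U$ in the direction $H_l$. Put $\varphi(B)=\tr B^2U+\tr BYBU\ge0$ and $\rho_l=\varphi(B_l)+\varphi(H_l)$. Then
\[
\|U_l\|_F^2\le256s^{-2}\,(\tr B_l^2Y+\rho_l),\qquad\sum_l\rho_l\le2\sum_l\varphi(B_l).
\]
\end{lemma}

\noindent Proof. The operator $\cS\cJ$ has non-negative spectrum, so $H_l$ is defined. Pair the identity $B_l=H_l+\cS\cJ H_l$ with $\cJ H_l$ and apply Cauchy--Schwarz. This gives
\begin{equation}\label{contr}
\ip{H_l}{\cJ H_l}\le\ip{B_l}{\cJ B_l}.
\end{equation}
In the same way, for symmetric $E$ and $E'=(1+\cJ\cS)^{-1}E$,
\[
\sum_l\ip{H_l}{E}^2=\ip{E'}{\cS E'}\le\ip{E}{\cS E}=\sum_l\ip{B_l}{E}^2 .
\]
Work in an eigenbasis of $H$, and let $q_\alpha,f_\alpha,y_\alpha$ be the values at the eigenvalues. The last inequality gives $\sum_l(H_l)_{\alpha\beta}^2\le\sum_l(B_l)_{\alpha\beta}^2$. Since
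\[
2\varphi(B)=\sum_{\alpha,\beta}r_{\alpha\beta}B_{\alpha\beta}^2,\qquad r_{\alpha\beta}=f_\alpha+f_\beta+y_\alpha f_\beta+y_\beta f_\alpha,
\]
the second claim follows.

For the first, let $q_\alpha\ge q_\beta$. A direct computation gives $f[\alpha,\beta]\le2q_\alpha(1+q_\alpha)(1+q_\beta)/s$. Thus $s f[\alpha,\beta]/8$ is at most $q_\alpha$ if $q_\alpha<1$, at most $f_\alpha$ if $q_\beta\le1\le q_\alpha$, and at most $f_\alpha q_\beta$ if $q_\beta>1$. Also $y[\alpha,\beta]=(f_\alpha+f_\beta)f[\alpha,\beta]$. In each of the three cases we get
\[
f[\alpha,\beta]^2\le\frac8s\,y[\alpha,\beta]+\frac{64}{s^2}\,r_{\alpha\beta},\qquad y[\alpha,\beta]\le\frac{16}s\,(y_\alpha+y_\beta+r_{\alpha\beta}).
\]
Apply the first inequality to $\|U_l\|_F^2=\sum f[\alpha,\beta]^2(H_l)^2_{\alpha\beta}$, then (\ref{contr}), then the second inequality. \qed

\section{Random Matrices with Independent Columns}

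We take $\lambda=1$ and put $a=1/48$. Independent columns $x_j$ will be called \emph{normalized} if $|x_j|\le1$ and the matrices $\Sigma_j=\E x_jx_j^T$ satisfy $\sum_j\Sigma_j\preceq1$. For such columns we write $N=\E\nu_a(\sum_jx_jx_j^T)$.

\subsection{Two Reductions}

\begin{lemma}\label{Lnorm}
Let $R$ have independent columns and $k=\E N_1(R)$. There are a non-random subspace $V_0$ and a non-random set $\mathcal A$, with $\dim V_0\le5k$ and $\sum_j\Prob(x_j\notin\mathcal A)\le6k$, such that the columns
\[
\hat x_j=\sqrt a\,\one_{\{x_j\in\mathcal A\}}(\mathrm{Id}-P_{V_0})x_j
\]
are normalized and have $N\le k$. If all column laws are invariant under a finite orthogonal group acting irreducibly on a space of dimension greater than $12k$, one can take $V_0=0$ and a centered ball for $\mathcal A$.
\end{lemma}

\noindent Proof. We begin with a leave-one-out argument of the kind used in \cite{CLM}. Let $A=RR^T$, $A_j=A-x_jx_j^T$ and $\ell_j=x_j^T(1+A_j)^{-1}x_j$. If $Q$ is the spectral projector of $R^TR$ for $(1,\infty)$, then
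\[
\frac{\ell_j}{1+\ell_j}=\big[R^TR(1+R^TR)^{-1}\big]_{jj}\le\frac{1+Q_{jj}}2 .
\]
So at most $2N_1(R)$ of the $\ell_j$ exceed $3$. Let $A'$ be an independent copy of $A$, and $\Pi$ its spectral projector for $[0,1]$. As $\Pi\preceq2(1+A_j')^{-1}$, we have $\sum_j\Prob(|\Pi x_j|^2>6)\le2k$. Hence we can fix a realization of $\Pi$ with
\[
\dim\ker\Pi+\sum_j\Prob(|\Pi x_j|^2>6)\le3k .
\]
In the invariant case, a uniform group element $g$ satisfies $\E|(\mathrm{Id}-\Pi)gx|^2\le|x|^2/4$ by Schur's lemma. Therefore $\Prob(|x_j|^2>12)\le2\,\Prob(|\Pi x_j|^2>6)$, and in this case we replace $\Pi$ by the identity.

Put $\mathcal A=\{x:|\Pi x|^2\le12\}$, $z_j=\one_{\{x_j\in\mathcal A\}}\Pi x_j$ and $\Sigma=\sum_j\E z_jz_j^T$. Let $V'$ be the spectral subspace of $\Sigma$ for $(48,\infty)$, and $r=\dim V'$. On $V'$ consider $w_j=\Sigma^{-1/2}P_{V'}z_j$ and $W=\sum_jw_jw_j^T$. Then $\E W=1$ and $|w_j|^2\le1/4$, so $\E\|W-1\|_F^2\le r/4$. On average at most $4r/9$ eigenvalues of $W$ are $\le1/4$. Each of the others yields a singular value of $R$ greater than $1$. Thus $r\le2k$. Take $V_0=\ker\Pi\oplus V'$. In the invariant case $V'$ is a proper invariant subspace, so it is zero. \qed

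\begin{lemma}\label{Lui}
For every $u\in(0,1)$ there are $\delta,K>0$ such that the following holds for normalized columns with $\max_j\|\Sigma_j\|\le\delta$. There is a non-random subspace of dimension at most $KN$ on whose orthogonal complement
\begin{equation}\label{UI}
\sum_j\E\ip{v}{x_j}^4\le u|v|^4 .
\end{equation}
\end{lemma}

\noindent Proof. Suppose that a unit vector $v$ violates (\ref{UI}), and put $p_j=\Prob(\ip v{x_j}^2>u/2)$. Then $\sum_jp_j>u/2$ and $p_j\le2\delta/u$. Let $r=\lceil4/u\rceil$ and $\delta=u^2/(8r)$. There are $r$ disjoint groups of indices in each of which the $p_j$ add up to at least $u/(4r)$. Hence $A=\sum_jx_jx_j^T$ satisfies $v^TAv\ge2$ with probability at least $c=(u/8r)^r$.

Let $P$ be the spectral projector of $A$ for $(a,\infty)$. We have $v^TAv\le a+|Av||Pv|$ and $\E|Av|^2\le2$. Therefore $v^T(\E P)v\ge c^2/2$. Since $\tr\E P=N$, the spectral subspace of $\E P$ for $(c^2/4,\infty)$ will do. \qed

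\medskip
The core of Theorem \ref{T1} is the next statement.

\begin{proposition}\label{P1}
For every $s\in(0,1/100)$ there are $u,K>0$ such that the following holds for normalized columns that satisfy (\ref{UI}) for all $v$. There are a non-random subspace $V$ and a set $J$, with $\dim V\le KN$ and $\E|J|\le KN$, such that $\Pi=\mathrm{Id}-P_V$ satisfies
\[
\sum_{j\notin J}\Pi x_jx_j^T\Pi\preceq\frac{a+6s}{1-3s}.
\]
The subspace $V$ is invariant under every orthogonal map that preserves all column laws.
\end{proposition}

In its proof, constants in $O(\cdot)$ depend only on $s$. Let $t_1,\dots,t_n$ be independent of each other and of the columns. Each $t_j$ is $0$ with probability $s$, uniform on $[0,1]$ with probability $s$, and $1$ otherwise. Put $\omega_j=(x_j,t_j)$ and $\xi_j=t_jx_j$. A superscript $(j)$ means that $t_j$ is set to zero. For every non-negative, or positive semi-definite, function $\Phi$ of the variables,
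\begin{equation}\label{atom}
\E\Phi^{(j)}\preceq s^{-1}\E\Phi,\qquad\E\int_0^1\Phi\,dt_j\preceq s^{-1}\E\Phi .
\end{equation}
The same is true conditionally on any of the other variables.

\subsection{A Non-random Comparison Matrix}

The next lemma is a version of the usual resolvent equation for sample covariance matrices (cf.\ \cite{BS}). Its point is that the exceptional objects are controlled by $N$, not by $m$ or $n$.

\begin{lemma}\label{LG}
If $u$ is small enough in terms of $s$, there are a non-random matrix $G$ with $1\preceq G\preceq1/s$, a set of ``good'' vectors and a subspace $V$, all invariant under the orthogonal maps that preserve the column laws, such that:
\begin{itemize}
\item[(i)] every good $x$ has $x^TGx\le1-s/2$, and $\sum_j\Prob(x_j\text{ is not good})=O(N)$;
\item[(ii)] $\dim V=O(N)$, and $v^T(G^{-1}+M)v\le(a+2s)|v|^2$ for $v\perp V$, where
\[
M=\sum_j\E\,\tilde\beta_j\xi_j\xi_j^T,\qquad\tilde\beta_j=\frac{\one_{\{x_j\ \mathrm{good}\}}}{1-\xi_j^TG\xi_j}.
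\]
\end{itemize}
\end{lemma}

\noindent Proof. Let $A=\sum_j\xi_j\xi_j^T$, let $P$ be its spectral projector for $(a,\infty)$, and $\bar P=\E P$. Then $\tr\bar P\le N$. A small $\kappa>0$, depending on $s$, is fixed at the end. Until then the constants in $O(\cdot)$ do not depend on $\kappa$. We assume $u\le s^2\kappa^{12}$. Put
\[
\zeta=a+s+i\kappa,\qquad F=(\zeta-A)^{-1},\qquad G=\E\,\big(a+s-\min(A,a)\big)^{-1}.
\]
Treating the eigenvalues below and above $a$ separately, we find that
\begin{equation}\label{FG}
|(\E F-G)x|=O(\kappa),\quad\E|Fx|^2=O(1)\qquad\text{whenever }|x|\le1,\ x^T\bar Px\le\kappa^4 .
\end{equation}
Let $\Gamma$ be the Gram matrix of the $\xi_j$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
F-F^{(j)}=\beta_jF^{(j)}\xi_j\xi_j^TF^{(j)},\qquad\beta_j=\frac1{1-\xi_j^TF^{(j)}\xi_j}=\zeta\big[(\zeta-\Gamma)^{-1}\big]_{jj}.
\end{equation}
In particular $|\beta_j|\le1/\kappa$. For $|x|\le1$, (\ref{ES}), (\ref{atom}) and (\ref{UI}) give
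\[
\Var(x^TFx)\le\kappa^{-2}\sum_j\E|x^TF^{(j)}x_j|^4\le us^{-1}\kappa^{-6}.
\]
By (\ref{atom}) again, $\E|x^T(F^{(j)}-\E F)x|^2\le\kappa^6$. So for $x$ as in (\ref{FG}) and each $j$,
\begin{equation}\label{conc}
x^TF^{(j)}x=x^TGx+O(\kappa)\qquad\text{with probability at least }1-\kappa^4 .
\end{equation}

Call $x$ good if $x^T\bar Px\le\kappa^4$ and $x^TGx\le1-s/2$. The expected number of columns that fail the first condition is at most $N/\kappa^4$. Let $Q$ be the spectral projector of $\Gamma$ for $(a,\infty)$. If $Q_{jj}\le\kappa^2$, the last expression in (\ref{SM}) shows that $\beta_j$ is within $O(\kappa)$ of the interval $[1/2,1/s]$. Then $\operatorname{Re}(1/\beta_j)\ge s-O(\kappa)$. Now suppose that $x_j$ fails only the second condition. With conditional probability at least $1/2$ we have $t_j=1$ and (\ref{conc}), so that $\operatorname{Re}(1/\beta_j)\le s/2+O(\kappa)$. For small $\kappa$ this forces $Q_{jj}>\kappa^2$. As $\E\tr Q\le N$, the expected number of columns that are not good is at most $3N/\kappa^4$.

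Let $Z=\sum_j\E\one_{\{x_j\text{ not good}\}}x_jx_j^T$, and let $V$ be the spectral subspace of $G^{-1}\bar PG^{-1}+Z$ for $(\kappa^4,\infty)$. Then $\dim V\le4N/\kappa^8$. Take a unit vector $v\perp V$ and put $v'=G^{-1}v$. Then $v^TZv\le\kappa^4$, and $v'$ satisfies the assumptions of (\ref{FG}). From $\zeta F-1=AF$ and (\ref{SM}),
\begin{equation}\label{SD}
v^T(\zeta\,\E F-1)v'=\sum_j\E\big[\beta_j\ip v{\xi_j}\,\xi_j^TF^{(j)}v'\big].
\end{equation}
By (\ref{FG}) the left side is $a+s-v^TG^{-1}v+O(\kappa)$. For the right side, (\ref{atom}) and (\ref{FG}) give
\begin{equation}\label{aux}
\sum_j\E|\xi_j^TF^{(j)}v'|^2=O(1).
\end{equation}
If $x_j$ is good, (\ref{conc}) applied to $\xi_j$ gives $\E[|\beta_j-\tilde\beta_j|^2\mid\omega_j]=O(\kappa^2)$. Hence
\[
\sum_j\E\ip v{\xi_j}^2|\beta_j-\tilde\beta_j|^2\le O(\kappa^2)+\kappa^{-2}v^TZv=O(\kappa^2).
\]
By Cauchy--Schwarz, the right side of (\ref{SD}) equals $\sum_jp_j^T(\E F^{(j)})v'+O(\kappa)$, where $p_j=\E\tilde\beta_j\ip v{\xi_j}\xi_j$. Here $\sum_jp_j=Mv$ and $\sum_j|p_j|^2=O(1)$. By (\ref{UI}), $\|\Sigma_j\|\le\sqrt u$. So (\ref{SM}) and (\ref{aux}) show that replacing every $\E F^{(j)}$ by $\E F$ changes the sum by at most
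\[
O(\kappa^{-1})\Big(\sum_j\E|p_j^TF^{(j)}\xi_j|^2\Big)^{1/2}=O(u^{1/4}\kappa^{-2})=O(\kappa).
\]
Finally, $v^TM(\E F)v'=v^TMv+O(\kappa)$ by (\ref{FG}). We conclude that $v^T(G^{-1}+M)v=a+s+O(\kappa)$, and fix $\kappa$ small enough. The invariance is clear from the construction. \qed

\subsection{Reweighting the Columns}

We give each column a weight that depends on the reweighted matrix itself, as in the M-estimators of scatter of \cite{Ma}.

\begin{lemma}\label{Lw}
Fix a barrier, and vectors $x_j'$ with $|x_j'|\le1$. For every $t\in\mathbb R^n$ the equations
\[
H=\sum_jc_jx_j'x_j'^T,\qquad c_j=\frac{t_j^2}{1+w_j},\qquad w_j=x_j'^TYx_j'
\]
have a unique solution $H\prec z$. It is $C^1$ in $(t,x')$, and there are continuous functions $\rho_j\ge0$ such that
\begin{equation}\label{wbound}
\Big\|\frac{\partial U}{\partial t_j}\Big\|_F^2\le\frac{1024}{s^2}(c_jw_j+\rho_j),\qquad\sum_j\rho_j\le4z\tr U,\qquad\sum_j(t_j^2-c_j)=\sum_jc_jw_j=\tr HY .
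\end{equation}
\end{lemma}

\noindent Proof. Omit the indices with $t_j=0$. Solutions correspond to critical points of the function
\[
c\mapsto\tr\psi\Big(\sum_jc_jx_j'x_j'^T\Big)+\sum_j(c_j-t_j^2\log c_j).
\]
It is strictly convex and tends to infinity at the boundary of its domain, so it has exactly one. Put $B_j=t_jx_j'x_j'^T/(1+w_j)$. The derivative of $H-\sum_jc_jx_j'x_j'^T$ with respect to $H$ is $1+\cS\cJ$. The implicit function theorem gives smoothness, and $\partial H/\partial t_j=2H_j$. Now apply Lemma \ref{Lbar}, noting that $\tr B_j^2Y\le c_jw_j$ and $\varphi(B_j)\le2c_j\,x_j'^TUx_j'$. \qed

\medskip
\noindent Proof of Proposition \ref{P1}. Take $G,V,M$ from Lemma \ref{LG}. From now on $\xi_j$ stands for $\one_{\{x_j\ \mathrm{good}\}}t_jx_j$. Apply Lemma \ref{Lw} to $x_j'=\one_{\{x_j\ \mathrm{good}\}}\Pi x_j$, with $b=a+5s$ and $z=a+6s<1$. The matrix $U$ is bounded, by compactness, and $U=\Pi U$. Its expected rank is at most $N$, because $H\preceq\sum_jx_j'x_j'^T$. Put $T=\E\tr Y$. We shall show that $T=O(N)$, and may assume $T>N$.

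\paragraph{Step 1: removing one column.} For $t_j\in[0,1]$ we have
\[
c_jw_j\le|Ux_j|^2\le2|U^{(j)}x_j|^2+2\|U-U^{(j)}\|_F^2 .
\]
Integrate (\ref{wbound}) in $t_j$ and use Gronwall's lemma. With $\bar\rho_j=\int_0^1\rho_j\,dt_j$ we get
\begin{equation}\label{one}
\|U-U^{(j)}\|_F^2\le O(1)\big(x_j^TY^{(j)}x_j+\bar\rho_j\big).
\end{equation}
Since $\E\tr U\le\sqrt{NT}$, (\ref{atom}) and (\ref{wbound}) give
\begin{equation}\label{energy}
\sum_j\E\bar\rho_j=O(\sqrt{NT}),\qquad\cE:=\sum_j\E\|U-U^{(j)}\|_F^2=O(T).
\end{equation}
Let $\tilde U=\sum_{|S|\le d}U_S$. By (\ref{ES}), $\E\|U-\tilde U\|_F^2\le\cE/d$. As $0\preceq H\preceq1$ and $\E\ip U{HU}\ge bT$, there is $d=O(1)$ for which
\begin{equation}\label{lower}
(a+4s)T\le\E\ip{\tilde U}{H\tilde U}\le\sum_j\E|\tilde U\xi_j|^2 .
\end{equation}

\paragraph{Step 2: an upper bound.} The following estimate is a rank-one analogue of Lehner's bound \cite{Le} and of the Fock space inequalities of \cite{BKN}. Put $\tau=s^3/8$ and $\gamma_j=\xi_j^TG\xi_j+\tau$, so that $\gamma_j\in[\tau,1-s/4]$. Then
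\[
|\tilde U\xi_j|^2\le\frac{|(\E_j\tilde U)\xi_j|^2}{1-\gamma_j}+\frac{|(\Delta_j\tilde U)\xi_j|^2}{\gamma_j}.
\]
By Jensen's inequality, the expectations of the first terms add up to at most $\E\ip{\tilde U}{(M+s)\tilde U}$. By conditional orthogonality, those of the second terms add up to
\[
\sum_{|S|\le d}\E\Big\langle U_S,\ \sum_{j\in S}\frac{\xi_j\xi_j^T}{\gamma_j}\,U_S\Big\rangle .
\]
For a small $\ell>0$, call two indices $i\ne j$ \emph{close} if $|x_i^TGx_j|>\ell$. Gershgorin's theorem, applied to the Gram matrix of the vectors $G^{1/2}\xi_j/\sqrt{\gamma_j}$, gives for $|S|\le d$
\[
\sum_{j\in S}\frac{\xi_j\xi_j^T}{\gamma_j}\preceq\Big(1+\frac d\tau\big(\ell+s^{-1}\one_{\{S\text{ contains a close pair}\}}\big)\Big)G^{-1}.
\]
We have $G^{-1}\preceq1$ and $\tilde U=\Pi\tilde U$. So Lemma \ref{LG}(ii) and (\ref{lower}) yield
\begin{equation}\label{key}
sT\le\frac d\tau\,(\ell T+s^{-1}\cH),\qquad\cH:=\sum_S\E\|U_S\|_F^2\one_{\{S\text{ contains a close pair}\}} .
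\end{equation}

\paragraph{Step 3: close pairs carry little mass.} Let $\one_{ij}$ be the indicator that $i$ and $j$ are close, and let $\Omega_j$ be the event that some index is close to $j$. By (\ref{UI}),
\begin{equation}\label{eta}
\sum_{i\ne j}\E[\one_{ij}\mid x_j]\le\eta:=u/(s\ell)^4 .
\end{equation}
Fix $j$ and $\omega_j$. As a function of the other variables, $\Phi=\Delta_jU$ has Hoeffding components $U_S$, $S\ni j$. Split it as $\Phi=\Phi\one_{\Omega_j}+\Phi^\circ$. The components of $\Phi^\circ$, restricted to the event that they contain an index close to $j$, have total squared norm at most $\sum_i\E\one_{ij}\|\Delta_i\Phi^\circ\|_F^2$. When $\one_{ij}=1$ we have $\Phi^\circ=0$, so $\Delta_i\Phi^\circ=-\E_i\Phi^\circ$, which does not depend on $\omega_i$. Hence the last sum is at most $\eta\,\E\|\Phi\|_F^2$. Averaging over $\omega_j$ and summing over $j$, we get
\[
\cH\le2\sum_j\E\one_{\Omega_j}\|\Delta_jU\|_F^2+2\eta\cE .
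\]
Put $L_j=x_jx_j^T+\Sigma_j$. By (\ref{one}), $\|\Delta_jU\|_F^2\le O(1)(\ip{Y^{(j)}}{L_j}+\bar\rho_j+\E_j\bar\rho_j)$. Removing column $i$ as well,
\[
\one_{\Omega_j}\ip{Y^{(j)}}{L_j}\le\sum_{i\ne j}\one_{ij}\Big(2\ip{Y^{(i)(j)}}{L_j}+4\|U^{(j)}-U^{(i)(j)}\|_F^2\Big).
\]
The matrix $Y^{(i)(j)}$ is independent of $(x_i,x_j)$, and $\E Y^{(i)(j)}\preceq s^{-2}\E Y$. By (\ref{eta}), the first terms contribute at most $4\eta s^{-2}T$ in total. The difference $U^{(j)}-U^{(i)(j)}$ is independent of $x_j$, and by (\ref{atom})
\[
\E\big[\|U^{(j)}-U^{(i)(j)}\|_F^2\mid x_i\big]\le s^{-1}\E\big[\|U-U^{(i)}\|_F^2\mid x_i\big].
\]
Summing first over $j$, we see that the second terms contribute at most $4\eta s^{-1}\cE$. With (\ref{energy}) this gives
\[
\cH=O(\eta T+\sqrt{NT}).
\]
The constant here, like $d$ and $\tau$, does not depend on $\ell$ or $u$. Choose $\ell$, and then $u$, small in terms of $s$. Then (\ref{key}) becomes $sT/2\le O(\sqrt{NT})$, that is, $T=O(N)$.

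\paragraph{Step 4: rounding.} Let $\bar c_j$ be the average of $c_j$ over $t$, with the columns fixed. Then $\sum_j\bar c_jx_j'x_j'^T\preceq z$. Also $\bar c_j\le\E t_j^2$ and $\E t_j^2\ge1-2s$. By (\ref{wbound}), the expected number of indices with $\bar c_j<1-3s$ is at most $T/s$. Let $J$ consist of these indices and of the columns that are not good. \qed

\medskip
\noindent Proof of Theorem \ref{T1}. Take $s=\eps/300$. Let $u$ be given by Proposition \ref{P1}, and let $\delta'$ be the bound that Lemma \ref{Lui} requires for this $u$. In case (b), first subtract from each column its average, and work in the hyperplane orthogonal to the constants. The permutations act irreducibly on it.

Apply Lemma \ref{Lnorm}. The second moment matrices of the columns $\hat x_j$ have norm at most $1/n$ in case (a), $1/(m-1)$ in case (b), and $2\delta$ in case (c). For large $K$ and small $\delta$ this is at most $\delta'$, except in case (a) with $n<1/\delta'$. In that case take $V=0$ and delete all columns whenever $N_1(R)\ge1$, which costs at most $k/\delta'$ on average.

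In all other cases apply Lemma \ref{Lui} and then Proposition \ref{P1}, each time in the orthogonal complement of the subspaces already removed. Add to $J$ the columns outside $\mathcal A$. The squared norm of what remains is at most $48(a+6s)/(1-3s)\le1+\eps$. In case (b), each removed subspace is invariant and has dimension $O(k)<m-1$, so it is zero. \qed

\begin{remark}\label{Rconst}\rm
For arbitrary independent columns, the conclusion of Theorem \ref{T1}, with $\dim V\le Kk$, holds with absolute constants in place of both $K$ and $1+\eps$. To see this, normalize the columns by Lemma \ref{Lnorm}. Apply Lemma \ref{Lw} to them with $b=s=200$ and with $t_j$ uniform on $[0,1]$. If $T>N$, then (\ref{wbound}) gives $\cE\le52T$. Splitting $U=\E_jU+\Delta_jU$, we get $200T\le\sum_j\E|Ux_j|^2\le2T+2\cE$, a contradiction. So $T\le N$. Now delete the columns with $\bar c_j<1/6$, as in Step 4.
\end{remark}

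\section{Random Matrices with Independent Signs}

Here single entries may be comparable with $\lambda$ and their pattern is arbitrary, so the close pairs of section 2 need not be rare. We use the symmetry of the signs instead. By conditioning, we may assume that the magnitudes are fixed.

\subsection{Heavy Rows and Columns}

\begin{lemma}\label{Lheavy}
Let $k=\E N_1(R)$. After a non-random deletion of at most $92k$ rows and columns, all remaining rows and columns have norm at most $3$.
\end{lemma}

\noindent Proof. Let $R_{\mathcal F}$ be obtained by keeping the entries in a set $\mathcal F$ of positions and zeroing the others. It is the average of two matrices with the law of $R$. So $\E N_1(R_{\mathcal F})\le2k$.

In particular, a maximal family of entries of magnitude greater than $1$, in distinct rows and columns, has at most $2k$ members. Delete their rows and columns. All remaining magnitudes are at most $1$.

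Next, go through the rows and select entries. Call a column full if the squares of its selected entries add up to at least $1$. If the current row has squared norm at least $9$ on the columns that are not full, select there entries whose squares add up to a number in $[9,10]$. Let $r$ rows be used, and let $\mathcal F$ be the selected set. Every column of $R_{\mathcal F}$ has squared norm at most $2$, and at most $10r$ columns become full.

The $r\times r$ Gram matrix of the non-zero rows of $R_{\mathcal F}$ has diagonal entries at least $9$. Its off-diagonal part has expected squared Frobenius norm at most $20r$. By the Hoffman--Wielandt inequality, on average at most $20r/64$ of its eigenvalues are $\le1$. Hence $r\le4k$. Delete the used rows and the full columns. All remaining rows have norm at most $3$. Repeat with rows and columns interchanged. \qed

\subsection{Symmetric Matrices}

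For a pair $e=\{i,j\}$ with $i\ne j$, let $X_e$ be the symmetric matrix with a fixed number $m_e$ at positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $X=\sum_e\epsilon_eX_e$, with independent fair signs $\epsilon_e$. We assume that the rows of $X$ have norm at most $1$. Thus $\sum_eX_e^2\preceq1$, and the matrix $S=(X_{ij}^2)$ has row sums at most $1$.

\begin{proposition}\label{P2}
Let $a\ge0$, $s\in(0,1/2)$ and $N=\E\nu_a(X)$. One can delete a set of indices of expected size at most $e^{C/s^4}N$ so that the remaining principal submatrix is $\preceq(a+6s)/(1-s)$.
\end{proposition}

Theorem \ref{T2} follows at once. Take $\lambda=1$, let $R'$ be the matrix left by Lemma \ref{Lheavy}, and apply the proposition to $X=\frac13\left(\begin{smallmatrix}0&R'\\R'^T&0\end{smallmatrix}\right)$ with $a=1/3$ and $s=\eps/20$. For the proposition we need two lemmas. The first uses exchangeable pairs as in \cite{MJC}.

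\begin{lemma}\label{Ltr}
$\E\tr(X-a)_+\le3N$.
\end{lemma}

\noindent Proof. Let $\phi(x)=\min((x-a)_+,1)$, and let $X^e$ be $X$ with the sign $\epsilon_e$ reversed. Let $P,P^e$ be the spectral projectors of $X,X^e$ for $(a,\infty)$. Expanding in the two eigenbases, we see that
\[
\tr(X-X^e)(\phi(X)-\phi(X^e))\le\tr(X-X^e)^2(P+P^e)=4\tr X_e^2(P+P^e).
\]
Hence $\E\tr X\phi(X)=\frac14\sum_e\E\tr(X-X^e)(\phi(X)-\phi(X^e))\le2N$. Finally, $(x-a)_+\le x\phi(x)+\one_{\{x>a\}}$. \qed

\medskip
Let $g=(g_e)$ be independent standard Gaussian variables. A square matrix function $W(g)$ is \emph{equivariant} if, for every diagonal sign matrix $\Theta$, the substitution $g_{\{i,j\}}\mapsto\Theta_{ii}\Theta_{jj}g_{\{i,j\}}$ turns $W$ into $\Theta W\Theta$. Expand each entry $W_{ij}$ in orthonormal Hermite polynomials. A coefficient \emph{involves} an index $v$ if $v=i$, or if its polynomial depends on some $g_e$ with $v\in e$. The \emph{weight} of $v$ is the sum of the squares of the coefficients that involve it.

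The next lemma combines two known devices: flattenings of a matrix chaos \cite{HP}, and the restriction that sign symmetry puts on Hermite expansions, used for spin glasses in \cite{Ch}.

\begin{lemma}\label{Lflat}
If $W$ is an equivariant polynomial of degree at most $d$ and all weights are at most $L$, then
\[
\E\tr(WW^T)^2\le81\cdot9^dL\;\E\|W\|_F^2 .
\]
\end{lemma}

\noindent Proof. Let $W_p$ be the component of $W$ in the Wiener chaos of order $p$. It is the multiple integral $I_p(\phi)$ of a kernel $\phi_{ij}(e_1,\dots,e_p)$, symmetric in the $e$'s, and $\E\|W_p\|_F^2=p!\|\phi\|^2$. For $0\le r\le p$, arrange $\phi$ as a matrix $\Phi_r$ with rows $(i,e_1,\dots,e_{p-r})$ and columns $(j,e_{p-r+1},\dots,e_p)$.

Label a row by the symmetric difference $\{i\}\triangle e_1\triangle\cdots\triangle e_{p-r}$, and label columns in the same way. By equivariance, an entry vanishes unless its two labels coincide. So $\Phi_r$ is block diagonal. A label has odd cardinality and therefore contains some index $v$. Every entry of the corresponding block involves $v$, so the block has squared Frobenius norm at most $L/p!$. Thus $\|\Phi_r\|^2\le L/p!$.

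The product formula for multiple integrals \cite[Theorem 2.7.10]{NP} reads
\[
W_pW_p^T=\sum_rr!\binom pr^2I_{2p-2r}(\Phi_r\Phi_r^T).
\]
The terms are orthogonal, and symmetrizing a kernel does not increase its norm. Since $\|\Phi_r\Phi_r^T\|_F^2\le\|\Phi_r\|^2\|\phi\|^2$,
\[
\E\tr(W_pW_p^T)^2\le\sum_r\binom pr^2\binom{2p-2r}{p-r}\,L\,\E\|W_p\|_F^2\le9^pL\,\E\|W\|_F^2 .
\]
Take fourth roots and sum over $p\le d$, using the triangle inequality for the Schatten $4$-norm. \qed

\medskip
\noindent Proof of Proposition \ref{P2}.

\paragraph{Step 1: smoothing and the convex problem.} Take an odd non-decreasing $C^1$ function $h$ with $h=1$ on $[s,\infty)$ and $h'\le2/s$. Realize $\epsilon_e$ as the sign of $g_e$, and put $\tilde X=\sum_eh(g_e)X_e$. (A different smoothing by random multipliers is used in \cite{Me}.) Then $\E[\tilde X\mid X]=\mu X$ with $\mu\ge1-s$. On the other hand, $\tilde X$ is a conditional expectation of a copy of $X$: given $g$, take independent signs with means $h(g_e)$. By Jensen's inequality and Lemma \ref{Ltr},
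\[
\E\nu_{a+s}(\tilde X)\le N':=3N/s .
\]

Use the barrier with $b=a+s$ and $z=a+2s$. Let the $B_l$ be the matrices $X_e$ together with the diagonal matrix units multiplied by $\sqrt2$. Then $\cS Y=2S\circ Y+2\diag Y$, where $\circ$ is the entrywise product. For $Y\succeq0$ we have $|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}$, which implies
\begin{equation}\label{SY}
0\preceq\cS Y\preceq4\diag Y .
\end{equation}
The function $c\mapsto\tr\psi(\tilde X-\sum_lc_lB_l)+|c|^2/2$ has a non-empty domain, is strictly convex, and tends to infinity at the boundary of the domain. Its critical point gives the unique solution $H\prec z$ of
\begin{equation}\label{prox}
H+\cS Y=\tilde X .
\end{equation}
By uniqueness, $U$ is equivariant. By the implicit function theorem, $H$ is $C^1$ in $g$ and $\partial_eH=h'(g_e)H_e$. By compactness, $U$ and its derivatives are bounded. By (\ref{SY}), $H\preceq\tilde X$, so the expected rank of $U$ is at most $N'$.

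Put $T=\E\tr Y$. Averaging (\ref{prox}) gives $\mu X\preceq z+4\diag\E[Y\mid X]$. Delete the indices with $\E[Y_{ii}\mid X]>s$. Their expected number is at most $T/s$, and the remaining matrix satisfies the required bound. It remains to prove that $T\le e^{C/s^4}N'$.

\paragraph{Step 2: the gradient of $U$.} Put $\theta=1024/s^4$ and $\eta=10^{-4}\theta^{-2}$. We may assume that $N'<\eta^4T$. Write
\[
\bar y_i=\E Y_{ii},\qquad F=\E\sum_iY_{ii}^2,\qquad\cE=\sum_e\E\|\partial_eU\|_F^2,\qquad\rho=\sum_e\E\rho_e .
\]
Lemma \ref{Lbar} gives, for $e=\{i,j\}$,
\begin{equation}\label{edge}
\E\|\partial_eU\|_F^2\le\theta\big(m_e^2(\bar y_i+\bar y_j)+\E\rho_e\big),\qquad\text{so}\quad\cE\le\theta(T+\rho).
\end{equation}
Since $\tr X_eYX_eU\le2m_e^2(Y_{ii}U_{jj}+Y_{jj}U_{ii})$, we have
\[
\sum_l\varphi(B_l)\le3\tr U+4\|\diag Y\|_F\|\diag U\|_F .
\]
If $P$ is the projector onto the range of $U$, then $U_{ii}^2\le P_{ii}Y_{ii}$. Therefore $\E\|\diag U\|_F^2\le\sqrt{N'F}$, and
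\begin{equation}\label{rho}
\rho\le6\sqrt{N'T}+8N'^{1/4}F^{3/4}\le14\eta(T+F).
\end{equation}

To bound $F$, pair (\ref{prox}) with $Y$. As $\tr HY\ge0$, we get $2F\le\sum_e\E\,h(g_e)\ip{X_e}{U^2}$. The function $\tilde h(x)=e^{x^2/2}\int_x^\infty h(t)e^{-t^2/2}dt$ is even and bounded by $3/2$, and integration by parts gives $\E\,h(g_e)\Phi=\E\,\tilde h(g_e)\partial_e\Phi$. Hence
\[
2F\le3\sum_e\E\|X_eU\|_F\|\partial_eU\|_F\le3\sqrt{T\cE},\qquad\text{so}\quad F\le T+\cE .
\]
Combining this with (\ref{edge}) and (\ref{rho}), we obtain
\begin{equation}\label{all}
\cE\le2\theta T,\qquad F\le3\theta T,\qquad\theta\rho\le T/100 .
\end{equation}

\paragraph{Step 3: truncation.} The squares of the Hermite coefficients of $U$ add up to $T$. The weight $w_v$ of an index $v$ in $U$ is at most $\bar y_v+\sum_{e\ni v}\E\|\partial_eU\|_F^2$. By (\ref{edge}), $w_v\le\alpha_v+\beta_v$, where
\[
\alpha=(1+\theta)\bar y+\theta S\bar y,\qquad\beta_v=\theta\sum_{e\ni v}\E\rho_e .
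\]
By (\ref{all}), $|\alpha|^2\le9\theta^2F\le27\theta^3T$ and $\sum_v\beta_v\le T/50$. Put $L=600\theta^3$. If $w_v>L$, then $w_v\le4\alpha_v^2/L+2\beta_v$. So the weights greater than $L$ add up to at most $T/4$. The coefficients of degree greater than $d=\lceil8\theta\rceil$ have total square at most $\cE/d\le T/4$.

Let $W$ be obtained from $U$ by discarding these coefficients, and also all coefficients that involve an index of weight greater than $L$. Then $W$ satisfies the assumptions of Lemma \ref{Lflat}, and
\[
T/2\le\E\|W\|_F^2=\E\ip WU\le T .
\]
Write $U=PU$ and apply H\"older's inequality for Schatten norms:
\[
T/2\le\big(\E\tr(WW^T)^2\big)^{1/4}(\E\tr P)^{1/4}\big(\E\|U\|_F^2\big)^{1/2}\le(81\cdot9^dL\,TN')^{1/4}\,T^{1/2}.
\]
Thus $T\le1296\cdot9^dLN'\le e^{C/s^4}N'$. \qed

\section{Some Corollaries}

\subsection{A Single Singular Value}

\begin{lemma}\label{Lvar}
Let $R$ have independent columns, $\lambda>0$, $\eps\in(0,1)$, and $\E N_{(1+\eps)\lambda}(R)\ge L>0$. Then $N_\lambda(R)\ge L/2$ with probability at least $1-256/(\eps^2L)$.
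\end{lemma}

\noindent Proof. Put $\eps'=\log(1+\eps)\ge\eps/2$, $\alpha_i=\min\{1,(\log(\sigma_i/\lambda))_+/\eps'\}$ and $Z=\sum_i\alpha_i^2$. Then $N_{(1+\eps)\lambda}\le Z\le N_\lambda$. Let primes denote the same quantities after column $j$ is removed. Let $v_i$ be the right singular vectors of $R$, and $p_r=\sum_{i\le r}v_i(j)^2$.

Compressing $RR^T-x_jx_j^T$ to the first $r$ left singular vectors shows that $\prod_{i\le r}\sigma_i'^2\ge(1-p_r)\prod_{i\le r}\sigma_i^2$. By interlacing, $\sum_{i\le r}(\alpha_i-\alpha_i')\le1$. Together these give $\sum_{i\le r}(\alpha_i-\alpha_i')\le2p_r/\eps'$. The $\alpha_i$ decrease, so summation by parts yields
\[
0\le Z-Z'\le2\sum_i\alpha_i(\alpha_i-\alpha_i')\le\frac4{\eps'}\sum_i\alpha_iv_i(j)^2 .
\]
Square, apply Cauchy--Schwarz and sum over $j$. By (\ref{ES}), $\Var Z\le64\,\E Z/\eps^2$. Now use Chebyshev's inequality. \qed

\medskip
\noindent Proof of Corollary \ref{C1}. In case (ii), condition on the magnitudes. Put $L=512k/(\eps^2\pi)$ and $\lambda_*=\inf\{\lambda>0:\E N_\lambda(R)\le L\}$. By monotone convergence, $\E N_{\lambda_*}(R)\le L$.

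Apply Theorem \ref{T1}(b) or Theorem \ref{T2} at $\lambda_*$, followed by Markov's inequality. With probability at least $1-\pi/2$, keeping $O_\eps(L/\pi)$ rows and columns gives error at most $(1+\eps)\lambda_*$. If $\lambda_*=0$, this follows by letting $\lambda\downarrow0$, since there are finitely many choices of $I$ and $J$. If $\lambda_*>0$, Lemma \ref{Lvar} gives $\sigma_k(R)\ge\lambda_*/(1+\eps)^2$ with probability at least $1-\pi/2$. It remains to replace $\eps$ by $\eps/7$. \qed

\subsection{Random Signings of Graphs}

A random signing of a regular graph on $n$ vertices has almost the Ramanujan norm if every ball of radius much larger than $(\log\log n)^2$ contains at most one cycle \cite{MOP}. Large constant girth is not enough for this, as many disjoint copies of one graph show. It becomes enough when a small fraction of the vertices may be deleted.

\begin{corollary}
Let a graph on $n$ vertices have degrees at most $\Delta$, where $\Delta\ge2$, and girth greater than $2p$. Let $X$ be its adjacency matrix with independent fair signs on the edges, and $\eps\in(0,1)$. One can delete a set of vertices of expected size at most $e^{C/\eps^4}(1+\eps)^{-2p}\,n$ so that the norm is at most $(1+\eps)^2\cdot2\sqrt{\Delta-1}$.
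\end{corollary}

\noindent Proof. Closed walks of length $2p$ lift to closed walks in the $\Delta$-regular tree, so $\tr X^{2p}\le n(2\sqrt{\Delta-1})^{2p}$. Hence at most $(1+\eps)^{-2p}n$ eigenvalues exceed $2(1+\eps)\sqrt{\Delta-1}$ in absolute value. Apply Proposition \ref{P2} to $\pm X/\sqrt\Delta$ with $s=\eps/20$. \qed

\subsection{Finding the Block}

The block can be found without knowing the law of $R$, by a random filter of the type used in robust estimation \cite{AJK}.

\begin{algo}
Start with $D=R$ and repeat the following steps.
\begin{itemize}
\item[1)] Compute unit left and right singular vectors $u,v$ for the top singular value of $D$.
\item[2)] Delete one line of $D$: row $i$ with probability $u_i^2/2$, or column $j$ with probability $v_j^2/2$.
\end{itemize}
\end{algo}

\begin{proposition}\label{P3}
Let $R$ be any matrix with $\|R[I^c,J^c]\|\le\mu$, and let $\eps\in(0,1)$. If $\|R\|>(1+\eps)\mu$, its top singular vectors satisfy
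\[
\sum_{i\in I}u_i^2+\sum_{j\in J}v_j^2\ge\eps/3 .
\]
Algorithm 1 reaches $\|D\|\le(1+\eps)\mu$ after at most $6(|I|+|J|)/\eps$ steps on average.
\end{proposition}

\noindent Proof. Put $\sigma=\|R\|$, $\alpha=|u_I|$ and $\beta=|v_J|$. From $Rv=\sigma u$ and $R^Tu=\sigma v$,
\[
\mu\ge u_{I^c}^TR[I^c,J^c]v_{J^c}=\sigma(1-\alpha^2-\beta^2)+u_I^TR[I,J]v_J\ge\sigma\Big(1-\frac32(\alpha^2+\beta^2)\Big).
\]
This proves the first claim. It applies to every submatrix met by the algorithm. So, until the norm is small enough, each step deletes a line of $I$ or $J$ with probability at least $\eps/6$. That can happen at most $|I|+|J|$ times. \qed

\begin{remark}\rm
In the setting of Corollary \ref{C1}(i), apply the algorithm to the matrix with centered columns and delete only columns, with probabilities $v_j^2$. The same proof works with $I=\emptyset$. Thus, on the event of Corollary \ref{C1}, the block is found in both models after an expected $O_{\eps,\pi}(k)$ computations of a top singular pair, with error at most $(1+\eps)^2\sigma_k(R)$. For a non-negative matrix with permutation-invariant columns, the resulting low rank approximation is again non-negative.
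\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AJK} J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang, Robust estimation for random graphs, COLT 2022.
\bibitem{ADK} J. Alt, R. Ducatez, A. Knowles, Delocalization transition for critical Erd\H{o}s--R\'enyi graphs, Comm. Math. Phys. 388 (2021).
\bibitem{BS} Z. D. Bai, J. W. Silverstein, No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices, Ann. Probab. 26 (1998).
\bibitem{BKN} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, R. Wang, Matrix concentration and equivalent operators on Fock spaces, arXiv:2610.01982.
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).
\bibitem{Bh} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{BDM} C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM J. Comput. 43 (2014).
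\bibitem{BK} T. Buc-d'Alch\'e, A. Knowles, Semilocalization for inhomogeneous random graphs, arXiv:2604.11682.
\bibitem{CT} D. Chafa\"i, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, arXiv:1509.02231.
\bibitem{Ch} S. Chatterjee, Spin glass phase at zero temperature in the Edwards--Anderson model, arXiv:2301.04112.
\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, ITCS 2015.
\bibitem{FO} U. Feige, E. Ofek, Spectral techniques applied to sparse random graphs, Random Structures Algorithms 27 (2005).
\bibitem{HP} U. Haagerup, G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Math. J. 71 (1993).
\bibitem{JSS} V. Jain, A. Sah, M. Sawhney, Optimal and algorithmic norm regularization of random matrices, arXiv:2012.00175.
\bibitem{Ku} A. Kushkuley, Block approximation of tall sparse matrices and block-Givens rotations, arXiv:1707.07799.
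\bibitem{LHY} R. Lata{\l}a, R. van Handel, P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018).
\bibitem{LLV} C. M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, Random Structures Algorithms 51 (2017).
\bibitem{Le} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).
\bibitem{MJC} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab. 42 (2014).
\bibitem{Ma} R. A. Maronna, Robust M-estimators of multivariate location and scatter, Ann. Statist. 4 (1976).
\bibitem{Me} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522.
\bibitem{MOP} S. Mohanty, R. O'Donnell, P. Paredes, Explicit near-Ramanujan graphs of every degree, STOC 2020.
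\bibitem{NP} I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.
\bibitem{RV} E. Rebrova, R. Vershynin, Norms of random matrices: local and global problems, arXiv:1608.06953.
\end{thebibliography}

\end{document}
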